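# Selecting One Kernel Costs as Much Communication as Learning All of Them

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed online multi-kernel learning, nodes usually train one model per kernel and let a weighting rule find the best kernel. The traffic is then the product of the number of kernels $P$ and the model size $D$. Known lower bounds account for each factor separately, leaving open whether kernels can be screened cheaply before one is trained. We show that in general they cannot. Consider $J$ nodes with $T$ i.i.d. samples each and a convex Lipschitz cost, so that models of size $D=JT$ suffice for centralized accuracy. Once $J$ exceeds a polylogarithmic threshold, $PD$ bits per node are necessary and sufficient, up to logarithmic factors, to select a kernel at that accuracy. The lower bound holds for Gaussian kernels and allows unrestricted interaction, memory and computation. Even with one kernel, estimating the best achievable risk costs as much as training the model. In contrast, a protocol that combines kernels without ranking them attains the centralized regret with $P+D$ bits per node, again up to logarithmic factors.**

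***Index Terms*—Multi-kernel learning, kernel selection, distributed learning, communication complexity, regret**

## I. Introduction

A network that learns a nonlinear function from streaming data seldom knows the right kernel in advance. Multi-kernel learning lets the data choose from a dictionary of $P$ kernels, but each added kernel adds traffic. In the distributed and quantized scheme of Shen, Karimi-Bidhendi and Jafarkhani [1], each kernel is represented by $D$ random frequencies [2], and every message carries $2DP$ quantized numbers [1, Eq. (18)]. Quantization shortens the numbers but leaves the product $DP$ in place.

Later methods transmit only one kernel, or a few kernels, per time slot [3], [4], [5]. The regret bounds in [4], [5] then acquire a term proportional to $\sqrt P$, and [5] proves lower bounds under a limit on computation. Regret under bit constraints has also been studied for convex optimization [6] and for expert advice [7]. For one norm-bounded linear class and $N$ samples in total, a sketch of about $N$ numbers per node gives centralized accuracy [8]. The closest lower bounds show that finding one biased coordinate among $P$ costs communication linear in $P$ [9], [10], and that estimating a $D$-dimensional mean costs communication linear in $D$ [10]. To our knowledge, no earlier bound multiplies these two costs for kernel selection.

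There is reason to hope that they do not multiply. Selection needs only one number per kernel, namely its best achievable risk. Detecting a high-dimensional signal takes far less communication than estimating it [11], [12], and the best risk of a linear model can be estimated from too few samples to fit the model [13]. Lower bounds for high-precision norm estimation on adversarially split data [14] do not settle the matter when all nodes sample the same distribution.

In this paper, we determine the cost of selection at centralized accuracy, up to logarithmic factors. Our main result (Theorem 1) is a lower bound of about $PN$ bits per node, which training every kernel attains. We complement it with a predictor that needs only about $P+N$ bits per node (Theorem 2). Thus the product is necessary for finding the best kernel, but not for predicting as well as that kernel.

The lower bound makes the best risk depend on an $\ell_1$ norm in a basis that is hidden by a random key. Two priors for this norm differ only by a high-frequency oscillation. A contour shift shows that a protocol can detect the oscillation only by concentrating its information on a hidden basis direction. We then show that this requires learning much of the key. The priors draw on lower bounds for the $\ell_1$ norm [15] and on periodically modulated Gaussians [16]. We also use the direct-sum method [17] and score bounds in the spirit of [18].

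Section II gives the model, and Section III describes the two protocols. Section IV states the results, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

In slot $t\le T$, node $j\le J$ receives a sample $(\mathbf x_t^j,y_t^j)$ from an unknown distribution. Let $N:=JT\ge4$. The kernel $\kappa_p$ induces a reproducing kernel Hilbert space $\mathcal H_p$. For a cost $\mathcal C$, define

$$L(f):=\mathbb E\,\mathcal C(f(\mathbf x),y),\qquad L_p(R):=\inf_{\|f\|_{\mathcal H_p}\le R}L(f),\qquad L^*:=\min_pL_p(1).$$

Let $\mathcal F$ be the convex hull of the $P$ unit balls. Throughout, $\log$ is binary, and $C$ denotes absolute constants that may change between occurrences.

Nodes broadcast bits and may interact arbitrarily within a slot. They have private and public randomness. The public history determines who speaks next and when a slot ends. We write $B$ for the expected total number of bits divided by $J$, in the worst case over distributions.

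At the end of slot $t$, node $j$ holds a predictor $f_t^j$ or a kernel index $p_t^j$ for use on its next sample. The prediction and selection regrets are

$$\mathrm{Reg}^{\rm pr}:=\sum_{t,j}\Big(\mathbb E L(f_t^j)-\inf_{f\in\mathcal F}L(f)\Big),\qquad 
\mathrm{Reg}^{\rm sel}_\Lambda:=\sum_{t,j}\Big(\mathbb E L_{p_t^j}(\Lambda)-L^*\Big).\tag{1}$$

Selection regret credits the learner with the best function of its chosen kernel, even in a ball $\Lambda\ge1$ times larger than that of the benchmark. A central learner achieves order $\sqrt N$, up to logarithms, for both regrets.

### A. Gaussian features

A Gaussian feature of $\kappa_p$ is an isonormal process on $\mathcal H_p$, that is, a random linear map $\psi$ with $\psi(h)\sim\mathcal N(0,\|h\|^2)$. Writing $\psi(\mathbf x):=\psi(\kappa_p(\mathbf x,\cdot))$, we have $\mathbb E[\psi(h)\psi(\mathbf x)]=h(\mathbf x)$. These features are drawn from public randomness and take the place of random Fourier features.

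## III. Distributed Selection and Combination

Both protocols are described for a batch of $N$ samples, numbered $i=1,\dots,N$ node by node. Online, they are rerun on the available samples at slots $1,2,4,\dots$, and all nodes keep the latest output.

### A. Selection by training every kernel

For each $p$, draw $N$ features and let $\mathbf z_p(\mathbf x):=N^{-1/2}[\psi_1(\mathbf x),\dots,\psi_N(\mathbf x)]^\top$. Run projected online gradient descent on the unit ball of $\mathbb R^N$, starting at zero with step size $N^{-1/2}$. Each node passes on the iterate and the cumulative cost, rounded toward zero to multiples of $N^{-2}$. The average cost $\hat L_p$ estimates $L_p(1)$.

Apply this procedure to $k=\lceil C\log(NP)\rceil$ disjoint parts of the data, each with its own features and its own size in place of $N$. Select the kernel with the smallest median estimate. This is essentially the method of [8], run once per kernel.

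### B. Combination without selection

Algorithm 1 trains a single model with the kernel $\sum_pw_p\kappa_p$. It doubles $w_p$ whenever kernel $p$ correlates strongly with recent subgradients $g_i$.

A *monitor* detects this event. It draws $\lceil C\log(NP)\rceil$ fresh features of $\kappa_p$ and accumulates $g_i\psi(\mathbf x_i)$ for each of them, rounding every term to a multiple of $1/N$. It fires when the root mean square of these sums exceeds $2c_0\sqrt N+1$, where $c_0$ is a large constant.

To publish $\sum_ph_p$ with $h_p\in\mathcal H_p$, a node sends a *sketch*. Using fresh features $\psi_{p,l}$, $l\le N$, it broadcasts unbiased random integer roundings $\alpha_l$ of $\sum_p\psi_{p,l}(h_p)/\sqrt{w_p}$. The sketch is the function $N^{-1}\sum_l\alpha_l\sum_p\sqrt{w_p}\,\psi_{p,l}(\cdot)$. At each point it is unbiased, and the Gaussian fourth-moment formula bounds its variance by

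$$\frac1N\Big(\sum_pw_p\Big)\Big(1+3\sum_p\frac{\|h_p\|^2}{w_p}\Big).\tag{2}$$

**Algorithm 1: Kernel combination by weight doubling**

1. Set $\eta=N^{-1/2}$, $F=0$ and $w_p=1/P$. Start one monitor per kernel.
2. For $j=1,\dots,J$, node $j$ sets every $h_p=0$, performs Step 3 on each of its samples, and then performs Step 4.
3. On sample $i$:
   - Compute $z_i=-\eta(F+2\sum_ph_p)(\mathbf x_i)$, and clip it to $[-1,1]$ to obtain $\hat y_i$.
   - Take a subgradient $g_i$ of $\mathcal C(\cdot,y_i)$ at $\hat y_i$. Replace it by zero if $g_i(z_i-\hat y_i)<0$.
   - Add $w_pg_i\kappa_p(\mathbf x_i,\cdot)$ to each $h_p$, and update the monitors.
   - If monitor $p$ fires, discard it and double $w_p$. Start a new monitor if $w_p<N$.
4. Broadcast the weights, the monitor sums and a sketch of $\sum_ph_p$. All nodes add the sketch to $F$.
5. Draw $i$ uniformly and publicly. Its owner broadcasts the weights and a sketch $S$ of $\sum_ph_p$, as they stood before sample $i$. Output $-\eta(F+2S)$ clipped to $[-1,1]$, with $F$ as it stood at that time.

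The algorithm borrows fresh random features from [19], the clipping rule from [20], increasing learning rates from [21], and disposable sketches from [22].

### C. Communication efficiency

With a universal integer code, each transmitted number takes $O(\log NP)$ bits in expectation. In one run, selection sends $O(PN)$ numbers per node. Algorithm 1 sends $O(N+P\log NP)$.

## IV. Regret Analysis

We use two assumptions.

**(as1)** *The samples are i.i.d., and the kernels are continuous with $\kappa_p(\mathbf x,\mathbf x)=1$.*

**(as2)** *The cost is convex and 1-Lipschitz in its first argument, and $|\mathcal C(0,y)|\le1$.*

The lower bound rests on a testing problem. Let $n$ be a power of two. Let $\mathbf h_1,\dots,\mathbf h_n$ be the Hadamard orthonormal basis, whose entries are $\pm n^{-1/2}$, with $\mathbf h_1$ constant. For $M\ge1$, let $\phi(t)$ be $M^4t$ clipped to $[-1,1]$. Draw a key $\mathbf a\sim\mathcal N(0,I_n)$ and an independent vector $\mathbf s$, and set

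$$\mathbf c:=\sum_is_i\mathbf h_i,\qquad \boldsymbol\theta:=\phi(\mathbf a)\circ(M\mathbf 1+\mathbf c),\qquad X_j:=\rho\boldsymbol\theta+Z_j.\tag{3}$$

Here $\phi$ and the product $\circ$ act entrywise, and the $Z_j$ are independent standard Gaussian vectors. Node $j$ observes $X_j$. Under $H_0$, the $s_i$ are i.i.d. standard Gaussian. Under $H_1$, they are i.i.d. with density $(1+\cos\lambda s)/(1+e^{-\lambda^2/2})$ relative to the standard Gaussian.

A *rectangle family* is a countable set of labels $\pi$, with functions $q_j(\pi,\cdot):\mathbb R^n\to[0,1]$ such that $\sum_\pi\prod_jq_j(\pi,X_j)\le1$ for all inputs. Label $\pi$ occurs with probability $\prod_jq_j(\pi,X_j)$. For fixed public randomness, any set of transcripts of a protocol is such a family. The family has *width* at most $\beta$ if

$$\sum_\pi\prod_j\sup_Xq_j(\pi,X)\le e^\beta.$$

Width is a multiparty form of Rényi information of order infinity [23].

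**Lemma 1:** *There is an absolute constant $\Theta_0$ with the following property. Suppose that $\Theta\ge\max\{\Theta_0,M,\lambda^2,J\rho^2\}$, that $\lambda^2\ge4\ln n$, and that $n,J\ge\Theta^{60}$. For every rectangle family of width at most $nJ\Theta^{-25}$, the probabilities under $H_0$ and $H_1$ that some label occurs differ by at most $C/n$.*

*Proof:* See Appendix A. ■

Embedding one copy of this problem in each kernel gives the main result.

**Theorem 1:** *There is an absolute constant $C$ such that the following holds whenever $P\ge2$, $\Lambda\ge1$ and $J\ge(\Lambda\log N)^C$. Let $\mathcal C(\hat y,y)=|\hat y-y|$ with $|y|\le1$. There are $P$ Gaussian kernels, acting on disjoint groups of input coordinates, for which every protocol that guarantees $\mathrm{Reg}^{\rm sel}_\Lambda\le\Lambda\sqrt N$ under (as1) has*

$$B\ge\frac{PN}{(\Lambda\log N)^C}.\tag{4}$$

*The bound also holds for protocols that only announce a final index $\hat p$ with $\mathbb EL_{\hat p}(\Lambda)\le L^*+\Lambda/\sqrt N$. For $P=1$, it holds for protocols that announce $L_1(1)$ to within $\Lambda/\sqrt N$ with probability at least $3/4$.*

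*Proof:* See Appendix B. ■

**Theorem 2:** *Under (as1) and (as2), the following hold for every dictionary.*

*(i) The protocol of Section III-A has $\mathrm{Reg}^{\rm sel}_1\le C\sqrt{N\log(NP)}$ and $B\le CPN\log N$.*

*(ii) Algorithm 1 has $\mathrm{Reg}^{\rm pr}\le C\sqrt N\log(2P)$ and $B\le C(N+P)\log^3(NP)$.*

*Proof:* See Appendix C. ■

Taking $\Lambda$ of order $\sqrt{\log(NP)}$ shows that (4) is tight up to logarithmic factors. For $P=N$, selection needs about $N^2$ bits per node, while about $N$ suffice for prediction.

**Remark 1:** Analyses of exponential weights, such as [1, Lemma 3], bound the weighted average of the single-kernel losses. If the single-kernel predictors have norm at most $\Lambda$, drawing $p$ from the weights turns such a guarantee into a bound on $\mathrm{Reg}^{\rm sel}_\Lambda$. Theorem 1 then applies, whatever quantizer or kernel-sampling rule is used.

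**Remark 2:** Suppose that each message depends only on the current sample and the public history, as in [1, Algorithm 1]. Each sample can then be treated as a separate node. Theorem 1 with $N$ nodes shows that announcing a kernel at centralized accuracy takes about $PN$ bits *per sample*. This is the count in [1, Eq. (18)] with $D\approx N$.

## V. Conclusion

At centralized accuracy, selecting a kernel can require as much communication as training the entire dictionary. Predicting as well as the best combination requires only one model and a few numbers per kernel.

The lower bound has limits. Its exponent $C$ is large, and its dependence on $\Lambda$ is not tight. It uses the absolute cost, high-dimensional inputs, and kernels on separate feature groups. We leave open (i) the exact trade-off far from centralized accuracy, and (ii) the cost of selection under least squares.

## Appendix A: Proof of Lemma 1

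Set $K:=J\rho^2$, $A:=K\lambda^2\le\Theta^2$, $\delta:=\Theta^{-25}$ and $\beta:=\delta nJ$. Let $p(\pi|\boldsymbol\theta)$ be the probability of label $\pi$. In expectations over $\pi$, the outcome with no label contributes zero.

We use two elementary facts. First, independent inputs remain independent given $\pi$, and the law of input $j$ is reweighted by $q_j(\pi,\cdot)$. The Kullback–Leibler divergence $D_j$ of this posterior from its prior is at most $\ln(\sup q_j/\mathbb Eq_j)$. Hence

$$\mathbb E\exp\Big(\sum_jD_j\Big)\le e^\beta.\tag{5}$$

Second, suppose a law has mean $\mathbf m$, covariance eigenvalues $x_k$, and divergence $D$ from $\mathcal N(0,I)$. Since Gaussians maximize entropy,

$$2D\ge\|\mathbf m\|^2+\sum_k(x_k-1-\ln x_k).\tag{6}$$

Fix $i$ and let $\mathbf v:=\phi(\mathbf a)\circ\mathbf h_i$, so that $\|\mathbf v\|\le1$. With $\epsilon:=1/\Theta$, write $Z_j=\epsilon G_j+\sqrt{1-\epsilon^2}\,W_j$ for independent standard Gaussian vectors $G_j,W_j$. Put $U_j:=(\rho/\epsilon)\boldsymbol\theta+G_j$, so that

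$$X_j=\epsilon U_j+\sqrt{1-\epsilon^2}\,W_j.$$

Given $\pi,\mathbf a,\mathbf s$ and $U=(U_1,\dots,U_J)$, the law of $W_j$ depends only on $(\pi,U_j)$. Let $\Sigma_j$ be its covariance with the eigenvalues capped at 2. With $\bar\phi:=\mathbb E\phi(a_1)^2$, define

$$g_j(\mathbf a):=\mathbf v^\top(I-\Sigma_j)\mathbf v-\frac{\bar\phi}{n}\operatorname{tr}(I-\Sigma_j).$$

An intermediate lemma shows that the protocol cannot favor the direction $\mathbf v$.

**Lemma 2:** *For each $j$ and each fixed $\mathbf s$ with $\|\mathbf c\|_\infty\le\Theta^2$, we have $\mathbb Ee^{2Ag_j(\mathbf a)}\le C$.*

*Proof:* Let $p(\pi,U_j|\boldsymbol\theta)$ be the joint density of $(\pi,U_j)$. Its score with respect to $\boldsymbol\theta$ is

$$S=\frac\rho\epsilon G_j+\rho\sum_{l\ne j}\mathbf m_l,\qquad \mathbf m_l:=\mathbb E[Z_l|\pi,\boldsymbol\theta].$$

We first bound $S$ for fixed $\boldsymbol\theta$. By (5) and (6), the event $\sum_l\|\mathbf m_l\|^2>4\beta$ has probability at most $e^{-\beta}$.

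By posterior independence, the cross terms of $\|\sum_{l\ne j}\mathbf m_l\|^2$ sum to $\mathbb E[\Xi|\pi,\boldsymbol\theta]$, where

$$\Xi:=\Big\|\sum_{l\ne j}Z_l\Big\|^2-\sum_{l\ne j}\|Z_l\|^2.$$

The Gaussian quadratic form $\Xi/J$ has trace zero, operator norm at most 1, and squared Frobenius norm at most $n$. Thus $\mathbb Ee^{t\Xi/J}\le e^{2t^2n}$ for $|t|\le1/4$. By the Jensen and Markov inequalities with $t=\delta/4$, the cross terms exceed $\beta$ with probability at most $e^{-\delta^2n/8}$.

Also, $\|G_j\|>2\sqrt n$ has probability at most $e^{-n/2}$. Therefore, outside an event of probability at most $3e^{-\Theta^{10}/8}$,

$$\|S\|\le\big(2\rho/\epsilon+\sqrt{5\delta K}\big)\sqrt n\le5\Theta^{-12}\sqrt n.\tag{7}$$

Jensen's inequality also gives $\mathbb E\|S\|^2\le(K+\rho^2/\epsilon^2)n\le2\Theta n$.

For fixed $(\pi,U_j)$, the function $g_j$ has mean zero under the standard Gaussian law, because $\phi$ is odd. It satisfies $|g_j|\le2$ and is $\ell$-Lipschitz with $\ell:=2\Theta^4/\sqrt n$. The map $\mathbf a\mapsto\boldsymbol\theta$ is $2\Theta^6$-Lipschitz.

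The Gaussian covariance representation [24] implies

$$|\operatorname{Cov}(g,h)|\le\operatorname{Lip}(g)\,\mathbb E\|\nabla h\|.$$

Apply it to $g_j$ and $h=e^{tg_j}p(\pi,U_j|\boldsymbol\theta(\mathbf a))$, and integrate over $(\pi,U_j)$. For $m(t):=\mathbb Ee^{tg_j}$ and $0\le t\le2\Theta^2$, we obtain

$$m'(t)\le\ell\,\mathbb E\big[e^{tg_j}(t\ell+2\Theta^6\|S\|)\big]\le21\Theta^{-2}m(t)+C\Theta^{11}e^{4\Theta^2-\Theta^{10}/16}.$$

The last term follows from Cauchy–Schwarz on the event where (7) fails. It is at most $\Theta^{-2}$ for large $\Theta$. Since $m(0)\le1$, Grönwall's inequality gives $m(2A)\le C$. ■

We now prove Lemma 1. In hybrid $i$, draw $s_1,\dots,s_i$ as under $H_1$ and the remaining coordinates as under $H_0$. Let $P_i$ be the probability that a label occurs. Then

$$(1+e^{-\lambda^2/2})P_i=P_{i-1}+\mathbb E_{i-1}\Big[\cos(\lambda s_i)\sum_\pi p(\pi|\boldsymbol\theta)\Big].\tag{8}$$

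*Shifting the contour.* Fix $\pi$, $\mathbf a$ and all coordinates of $\mathbf s$ other than $s_i$. The vector $\boldsymbol\theta$ is affine in $s_i$, with slope $\mathbf v$. Thus $F(s_i):=p(\pi|\boldsymbol\theta)$ is entire and bounded on horizontal strips. For standard Gaussian $s_i$, Cauchy's theorem gives

$$\mathbb E[e^{\mathrm i\lambda s_i}F(s_i)]=e^{-\lambda^2/2}\,\mathbb EF(s_i+\mathrm i\lambda).$$

Put $\tau:=\rho\lambda$ and $\zeta_j:=\mathbf v^\top Z_j$. Substituting the complex mean in each Gaussian density yields $|F(s_i+\mathrm i\lambda)|=F(s_i)\,\Gamma$, where

$$\Gamma:=\prod_je^{\tau^2\|\mathbf v\|^2/2}\,\big|\mathbb E[e^{\mathrm i\tau\zeta_j}|\pi,\mathbf a,\mathbf s]\big|\le e^{A/2}.$$

The last term of (8) is therefore at most $e^{-\lambda^2/2}\mathbb E_{i-1}\Gamma$ in absolute value. Since $e^{-\lambda^2/2}\le n^{-2}$, summing (8) over $i$ proves the lemma once we show $\mathbb E_{i-1}\Gamma\le C$.

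In every hybrid, the entries of $\mathbf c$ are sub-Gaussian with an absolute constant. The event $\|\mathbf c\|_\infty>\Theta^2$ thus contributes at most $2ne^{-\Theta^4/C}e^{A/2}\le1$. From now on, fix $\mathbf s$ outside this event.

*Bounding $\Gamma$.* Let $r(x):=\cos x-1+x^2/2$. This function is even and convex, with $0\le r(x)\le\min\{x^2/2,x^4/24\}$. For any random variable $\zeta$ with an independent copy $\zeta'$,

$$|\mathbb Ee^{\mathrm i\tau\zeta}|^2=\mathbb E\cos\tau(\zeta-\zeta')\le\exp\big(-\tau^2\operatorname{Var}\zeta+\mathbb Er(2\tau\zeta)\big).\tag{9}$$

Conditioning further on $U$ shows that

$$\|\mathbf v\|^2-\operatorname{Var}(\zeta_j|\pi,\mathbf a)\le2\epsilon^2+\mathbb E[\mathbf v^\top(I-\Sigma_j)\mathbf v\,|\,\pi,\mathbf a].\tag{10}$$

Let $D_j'$ be the divergence of the law of $W_j$ given $(\pi,U)$ from $\mathcal N(0,I)$. By (6) and the inequality $(x-2)_+\le2(x-1-\ln x)$,

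$$\operatorname{tr}(I-\Sigma_j)\le n-\mathbb E[\|W_j\|^2|\pi,U]+4D_j'.\tag{11}$$

Define

$$Y_1:=\frac1J\sum_jg_j,\qquad Y_2:=1-\frac1{nJ}\sum_j\mathbb E[\|W_j\|^2|\pi,U],$$

$$Y_3:=\frac4{nJ}\sum_jD_j',\qquad Y_4:=\sum_jr(2\tau\zeta_j).$$

Since $J\tau^2=A$ and $A\epsilon^2\le1$, inequalities (9)–(11) give

$$\ln\Gamma\le1+\tfrac12\mathbb E\big[A(Y_1+\bar\phi Y_2+Y_3)+Y_4\,\big|\,\pi,\mathbf a\big].$$

By the Jensen and Hölder inequalities, it suffices to bound four exponential moments.

- Lemma 2 and convexity give $\mathbb Ee^{2AY_1}\le C$.
- Jensen's inequality and the chi-square moment generating function give $\mathbb Ee^{2A\bar\phi Y_2}\le e^{4A^2/(nJ)}\le C$.
- Inequality (5), applied given $U$, and concavity give $\mathbb Ee^{2AY_3}\le e^{8A\beta/(nJ)}\le C$.
- Given $\mathbf a$, the $\zeta_j$ are independent centered Gaussians of variance at most 1. Hence $\mathbb Ee^{2Y_4}\le(1+C\tau^4)^J\le e^{CA^2/J}\le C$.

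Thus $\mathbb E\Gamma\le C$, and Lemma 1 follows. ■

## Appendix B: Proof of Theorem 1

Set

$$\lambda^2=4\ln N,\qquad M=\lambda^4,\qquad \sigma^2=\Lambda M^6,\qquad \Theta=4\Lambda^3M^{18}.$$

Let $n$ be the largest power of two not exceeding $N/(\Lambda^3M^{18})$, so that $n\ge N/\Theta$. Let

$$Y=\frac1{2\sigma\sqrt n},\qquad \Delta=YM^{-6}\ge\frac{\Lambda}{2\sqrt N},\qquad \rho=\frac{\sqrt{2T/n}}{M^2}.$$

A large $C$ in the theorem ensures that $N$ exceeds any required constant and that $J\ge\Theta^{61}$. The hypotheses of Lemma 1 then hold.

The input consists of $P$ blocks $\mathbf x^{(p)}$, each a unit vector in $\mathbb R^{2n}$. Let $\kappa_p$ be the Gaussian kernel of bandwidth $\sigma$ on block $p$. Block $p$ has a parameter $\boldsymbol\theta_p$ of the form (3). Draw a sample from one of three components, and then multiply $(\mathbf x,y)$ by an independent random sign.

1. With probability $\alpha:=\frac12-\frac{n-1}{4nM^3}$, let $y=1$. Independently for each $p$, obtain $\mathbf x^{(p)}$ by normalizing a draw from $\mathcal N\big((\boldsymbol\theta_p,-\boldsymbol\theta_p)/(M^2\sqrt n),I_{2n}\big)$ to unit length.
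2. With probability $\frac12$, let each block be a uniform coordinate vector. Independently, let $y$ be zero or uniform on $[0,Y]$, with equal probabilities.
3. Otherwise, let $y=0$, and let each block be a uniform row of the matrix $H$ whose rows are $(\mathbf h_i,\mathbf h_i)/\sqrt2$, $i\ge2$.

We need two intermediate lemmas.

**Lemma 3:** *There are numbers $\ell_0,\ell_1$ with $\ell_0-\ell_1\ge\sqrt M\Delta/C$, and events $\mathcal T_b$ of probability at least $0.99$ under $H_b$, $b\in\{0,1\}$, with the following property. If the parameters of block $p$ lie in $\mathcal T_b$, then $\|\boldsymbol\theta_p\|_\infty\le2M$ and*

$$\ell_b-C\Delta\le L_p(\Lambda)\le L_p(1)\le\ell_b+C\Delta.$$

*Proof:* We omit the index $p$. Let $\mu_b:=\mathbb E_{H_b}|s_1|$. Two integrations by parts give $\mathbb E_{H_0}[|s_1|\cos\lambda s_1]=-(\sqrt{2/\pi}+o(1))\lambda^{-2}$. Hence $\mu_0-\mu_1\ge1/(C\sqrt M)$.

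Let $\mathcal T_b$ be the event that all of the following hold:

- Both $\mathbf c$ and $\sum_{i\ge2}\operatorname{sign}(s_i)\mathbf h_i$ have sup norm at most $M$.
- At most $n/M^4$ coordinates satisfy $|a_k|<M^{-4}$.
- The quantity $\|\boldsymbol\theta\|^2/n$ is within $n^{-1/4}$ of $(M^2+1)\bar\phi$.
- The quantity $n^{-1}\sum_{i\ge2}|s_i|$ is within $n^{-1/4}$ of $\mu_b$.

The first condition holds with probability tending to one by sub-Gaussian tails. The others do so by Chebyshev's inequality, using $\|\mathbf c\|=\|\mathbf s\|$ and $\mathbb E_{H_1}s_1^2=1+O(\lambda^2/N^2)$.

On $\mathcal T_b$, we have $\|\boldsymbol\theta\|_\infty\le2M$, and the entrywise absolute value $|\boldsymbol\theta|$ is within $2\sqrt n/M$ of $M\mathbf 1+\mathbf c$ in Euclidean norm. Therefore

$$\sum_{i\ge2}\big|\mathbf h_i^\top|\boldsymbol\theta|-s_i\big|\le2n/M.\tag{12}$$

*Linear predictors.* For a Gaussian vector $\mathbf g\sim\mathcal N(\boldsymbol\mu,I_{2n})$ with $\|\boldsymbol\mu\|\le1$, rotational symmetry and differentiation along $\boldsymbol\mu$ give

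$$\mathbb E[\mathbf g/\|\mathbf g\|]=(1+O(1/n))\,\boldsymbol\mu/\sqrt{2n}.$$

Consider $f(\mathbf x)=Y\mathbf u^\top\mathbf x$. In component 1, replace the cost $|1-f|$ by its lower bound $1-f$, which is exact if $Y\|\mathbf u\|\le1$. The risk becomes $L(0)+\frac Y{4n}\Phi(\mathbf u)$, where

$$\Phi(\mathbf u):=\sum_k\big(\chi(u_k)-m_ku_k\big)+M^{-3}\|H\mathbf u\|_1.$$

Here $\mathbf m=\vartheta(\boldsymbol\theta,-\boldsymbol\theta)$ with $\vartheta=(1+O(1/n))2\sqrt2\alpha/M^2$. The function $\chi(u)$ equals $-u$ for $u<0$, equals $u^2/2$ on $[0,1]$, and equals $u-\frac12$ for $u>1$.

For $|m|\le1$, the function $\chi(u)-mu$ has minimum $-m_+^2/2$, attained at $u=m_+$. Since $\|\mathbf m\|_\infty\le4/M$ and $(H\mathbf m_+)_i=\vartheta\,\mathbf h_i^\top|\boldsymbol\theta|/\sqrt2$, (12) gives

$$\Phi(\mathbf m_+)=-\frac{\vartheta^2\|\boldsymbol\theta\|^2}2+\frac{\vartheta}{\sqrt2M^3}\sum_{i\ge2}|s_i|+O(nM^{-6}).\tag{13}$$

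For a lower bound, let $\boldsymbol\xi:=M^{-3}H^\top(\operatorname{sign}s_i)_{i\ge2}$. Then $\|\mathbf m-\boldsymbol\xi\|_\infty\le1$ and $\|\boldsymbol\xi\|^2\le nM^{-6}$. Since $M^{-3}\|H\mathbf u\|_1\ge\boldsymbol\xi^\top\mathbf u$, every $\mathbf u$ satisfies

$$\Phi(\mathbf u)\ge-\tfrac12\|(\mathbf m-\boldsymbol\xi)_+\|^2\ge-\tfrac12\|\mathbf m_+\|^2+\boldsymbol\xi^\top\mathbf m_+-\tfrac12\|\boldsymbol\xi\|^2.$$

By (12), this also equals the right side of (13).

Consequently, both the minimum of the modified risk and its value at $\mathbf m_+$ equal $\ell_b+O(\Delta)$, where

$$\ell_b:=L(0)-\frac{Y\alpha^2(M^2+1)\bar\phi}{M^4}+\frac{Y\alpha\mu_b}{2M^5}.$$

These two numbers have the required gap.

*Gaussian kernels.* On the unit sphere, the functions of norm at most $R$ are

$$f(\mathbf x)=e^{-1/(2\sigma^2)}\sum_{k\ge0}\frac{\langle\mathbf u_k,\mathbf x^{\otimes k}\rangle}{\sigma^k\sqrt{k!}},\qquad\sum_k\|\mathbf u_k\|^2\le R^2.$$

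Since $\|\mathbf m_+\|\le\sqrt n$, the predictor $Y\mathbf m_+^\top\mathbf x$ has norm at most 1. This proves the upper bound.

For the lower bound, symmetry of the data and convexity allow us to take $f$ odd. Write $f$ as a linear function plus a remainder $f'$. If $\|f\|\le\Lambda$, then $f'$ has norm at most $\Lambda$ for a kernel $\kappa'$ satisfying $|\kappa'(\mathbf x,\mathbf x')|\le\sigma^{-6}(\mathbf x^\top\mathbf x')^2$.

Components 2 and 3 are uniform on at least $n-1$ orthonormal points, so $\mathbb E|f'|\le C\Lambda\sigma^{-3}/\sqrt n$ in each. In component 1, with $\mathbf x,\mathbf x'$ independent,

$$|\mathbb Ef'|^2\le\Lambda^2\,\mathbb E\kappa'(\mathbf x,\mathbf x')\le C\Lambda^2\sigma^{-6}/n.$$

Thus $f'$ changes the modified risk by at most $C\Lambda\sigma^{-3}/\sqrt n=O(\Delta)$. ■

**Lemma 4:** *Run a protocol on the inputs $X_j=\rho\boldsymbol\theta+Z_j$, under any prior with $\|\boldsymbol\theta\|_\infty\le2M$. Let $\Pi$ be the transcript, let $\Omega$ be the public randomness, and let $I:=I(X;\Pi|\boldsymbol\theta,\Omega)$ in nats. Let $\mathcal A$ be an event determined by $(\Pi,\Omega)$. For each $\Omega$ there is a rectangle family of width at most $20I+40J\rho^2M^2n+41J$ whose labels occur only on $\mathcal A$. Averaged over the prior and $\Omega$, a label occurs with probability at least $\Pr(\mathcal A)-0.1$.*

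*Proof:* Let $q_j$ be the rectangle factors of the protocol, and put $Q_j(\pi):=\mathbb Eq_j(\pi,Z_j)$. Then $\prod_jQ_j$ is the law of the transcript when $\boldsymbol\theta=0$. By data processing,

$$\mathbb E\sum_j\ln\frac{q_j(\Pi,X_j)}{Q_j(\Pi)}\le I+\frac{J\rho^2}2\mathbb E\|\boldsymbol\theta\|^2.$$

Moreover, $\mathbb E[Q_j/q_j]\le1$, because it is bounded by the total probability of all transcripts when node $j$ alone receives pure noise. So each logarithm has expected negative part at most 1. The integers $k_j:=\lceil(\ln(q_j/Q_j))_+\rceil$ therefore satisfy

$$\mathbb E\sum_jk_j\le I+2J\rho^2M^2n+2J=:\beta_0/10.$$

Take as labels all $(\pi,k_1,\dots,k_J)$ for which $\mathcal A$ holds and $\sum_jk_j\le\beta_0$. They form a rectangle family, since $k_j$ depends only on $\pi$ and $X_j$. The $j$th factor is at most $Q_j(\pi)e^{k_j}$, and there are at most $2^{\beta_0+J}$ admissible integer vectors. The width is thus at most $2\beta_0+J$. Markov's inequality gives the probability bound. ■

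We now prove Theorem 1. A protocol with $\mathrm{Reg}^{\rm sel}_\Lambda\le\Lambda\sqrt N$ yields a final index of the stated accuracy: announce $p_t^j$ for a uniformly random pair $(t,j)$. This adds $\lceil\log P\rceil$ bits in total. Suppose that $B\le PN\Theta^{-28}$.

Give each node $T$ Gaussian draws per block, to be used whenever component 1 is chosen. For block $p$, these draws have a sufficient statistic $X_j^{(p)}=\rho\boldsymbol\theta_p+Z_j^{(p)}$. Node $j$ can simulate all its data from these statistics and private randomness.

First draw all block parameters independently from $H_0$ conditioned on $\mathcal T_0$. Given the parameters, the arrays $X^{(p)}$ are independent. Let $I_p$ be the mutual information between $X^{(p)}$ and $\Pi$, given all parameters and the public randomness. Superadditivity and the entropy bound for prefix-free transcripts give

$$\sum_pI_p\le JB+\lceil\log P\rceil.$$

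At most one index is selected with probability above $1/2$. Hence some $p$ satisfies

$$\Pr(\hat p\ne p)\ge\tfrac12,\qquad I_p\le\frac{2JB}P+2\le nJ\Theta^{-26}.$$

Regard the other blocks' parameters as public randomness, and let the nodes simulate those blocks privately. Apply Lemma 4 to block $p$, with $\mathcal A=\{\hat p\ne p\}$. It gives families of width at most $nJ\Theta^{-25}$ and probability at least $0.4$.

Now change the prior of block $p$ in three steps: remove the conditioning on $\mathcal T_0$, replace $H_0$ by $H_1$, and condition on $\mathcal T_1$. By Lemmas 1 and 3, each step changes this probability by at most $0.01$. Thus $\Pr(\hat p\ne p)\ge0.37$ under the final prior. Lemma 3 gives

$$\mathbb E[L_{\hat p}(\Lambda)-L^*]\ge0.37(\ell_0-\ell_1)-C\Delta>\Lambda/\sqrt N,$$

because $M$ is large. This contradiction proves $B>PN\Theta^{-28}$, and hence (4).

For $P=1$, let $\mathcal A$ be the event that the estimate exceeds $(\ell_0+\ell_1)/2$. Its probability is at least $0.75$ on $\mathcal T_0$ and at most $0.25$ on $\mathcal T_1$. The same argument shows that it can fall by at most $0.13$, again a contradiction. ■

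## Appendix C: Proof of Theorem 2

We prove batch error bounds of $C\sqrt{k/N}$ for (i) and $C\log(2P)/\sqrt N$ for (ii). The theorem follows by summing these errors over nodes and slots, and summing the counts of Section III-C over the runs at slots $1,2,4,\dots$

*Part (i).* Consider one kernel and one run on $N$ samples. Write $\Psi h:=N^{-1/2}(\psi_l(h))_{l\le N}$, and let $f^*$ minimize $L$ over the unit ball.

The vector $\mathbf u^*:=\Psi f^*/\max\{1,\|\Psi f^*\|\}$ satisfies $\mathbb E|\mathbf u^{*\top}\mathbf z_p(\mathbf x)-f^*(\mathbf x)|\le C/\sqrt N$. Online gradient descent has expected regret at most $\sqrt N$ against $\mathbf u^*$, and rounding adds $O(1)$. Hence $\mathbb E\hat L_p\le L_p(1)+C/\sqrt N$.

Conversely, first-order optimality provides subgradients $g^*(\mathbf x,y)$ of the cost at $f^*(\mathbf x)$ such that $G:=\mathbb E[g^*\kappa_p(\mathbf x,\cdot)]$ satisfies $\langle G,f^*\rangle=-\|G\|$. By convexity, every $\|\mathbf u\|\le1$ satisfies

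$$L(\mathbf u^\top\mathbf z_p)\ge L_p(1)+\|G\|-\|\Psi G\|,$$

and $\mathbb E\big|\|\Psi G\|-\|G\|\big|\le C/\sqrt N$. The difference between $\hat L_p$ and the average risk of the iterates is a martingale average with second moment $O(1/N)$. Together these bounds give $\mathbb E|\hat L_p-L_p(1)|\le C/\sqrt N$.

With probability at least $1-1/N$, all $P$ medians of $k$ independent runs are therefore within $C\sqrt{k/N}$ of their targets. The selection error never exceeds 1, which covers both the failure event and the case $N<k$. This proves (i).

*Part (ii).* In this part, $C$ does not depend on $c_0$. Let $W\in[1,2NP]$ be the final total weight. An *epoch* of kernel $p$ is a period during which $w_p$ is constant.

Until a monitor fires, the run agrees with one in which that monitor is disabled. The latter run is independent of the monitor's features. By chi-square tails and a union bound, outside an event of probability $(2NP)^{-5}$, every monitor is accurate within a factor of two at all times, before rounding. On this good event, the sum of $g_i\kappa_p(\mathbf x_i,\cdot)$ has norm at least $c_0\sqrt N$ over a completed epoch. Its norm is at most $10c_0\sqrt N$ over any interval inside a monitored epoch.

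Let $\omega_{p,e}$ be the increase in $w_p$ at the start of epoch $e$, with $\omega_{p,0}=1/P$. Let $G_{p,e}$ be the sum of $g_i\kappa_p(\mathbf x_i,\cdot)$ from that time to the end of the run, and let $G_{p,e}^j$ be the part contributed by node $j$. Define

$$\mathcal U:=\sum_{p,e}\omega_{p,e}\|G_{p,e}\|^2,\qquad\mathcal V:=\sum_{p,e,j}\omega_{p,e}\|G_{p,e}^j\|^2.$$

Let $z_i^*$ be $z_i$ with each sketch replaced by the function it represents. Expanding the squares gives

$$\sum_ig_iz_i^*\le-\frac\eta2(\mathcal U+\mathcal V)+\sqrt NW.\tag{14}$$

The term $\mathcal V$ arises because a node counts its own increments twice in $z_i$.

By Cauchy–Schwarz, the sum over nodes of $\sum_p\|h_p\|^2/w_p$ is at most $\mathcal V$. Given the data, the sketch errors at $\mathbf x_i$ form a martingale. By (2), its predictable variance is at most $W(3\mathcal V+J)/N$. A square-integrable martingale $\mathcal M$ started at zero satisfies $\mathbb E|\mathcal M|\le C\,\mathbb E\langle\mathcal M\rangle^{1/2}$ [25]. Hence

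$$\sum_i\mathbb E|z_i-z_i^*|\le C\,\mathbb E\sqrt{W(3\mathcal V+J)}\le\frac\eta2\mathbb E\mathcal V+C\sqrt N\,\mathbb EW.\tag{15}$$

Three further bounds hold on the good event.

(a) If kernel $p$ was doubled, its last two vectors $G_{p,e}$ differ by at least $c_0\sqrt N$ in norm. Their coefficients are each at least $w_p/4$. Kernels never doubled have total weight at most 1, so $\mathcal U\ge c_0^2N(W-1)/8$.

(b) Kernel $p$ has at most $\log(2P)+W$ epochs. Therefore $\|G_{p,0}\|\le10c_0\sqrt N(\log(2P)+W)$. If its last epoch is unmonitored, this follows instead from $\|G_{p,0}\|\le N\le W$.

(c) If all weights stay below $N$, summing over epochs gives $\|h_p\|\le20c_0w_p\sqrt N$ at all times. By (2), the final sketch then adds at most $Cc_0W/\sqrt N$ to the expected risk. Otherwise $W\ge N$, and clipping gives the same bound.

The rule defining $g_i$ ensures $\mathcal C(\hat y_i,y_i)-\mathcal C(u,y_i)\le g_i(z_i-u)$ for all $|u|\le1$. Every $f\in\mathcal F$ satisfies $|f|\le1$ and $-\sum_ig_if(\mathbf x_i)\le\max_p\|G_{p,0}\|$. The predictor used on sample $i$ is independent of that sample. Combining (14), (15) and (a)–(c), the output $\hat f$ satisfies

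$$N\big(\mathbb EL(\hat f)-L(f)\big)\le\sqrt N\Big(Cc_0-\frac{c_0^2}{16}\Big)\mathbb EW+Cc_0^2\sqrt N\log(2P).$$

The bad event contributes only $O(c_0^2)$ to this bound, since $W\le2NP$. For a large constant $c_0$, the first term is negative. This proves (ii). ■

## References

[1] Y. Shen, S. Karimi-Bidhendi, and H. Jafarkhani, "Distributed and quantized online multi-kernel learning," *IEEE Transactions on Signal Processing*, 2021.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[3] S. Hong and J. Chae, "Communication-efficient randomized algorithm for multi-kernel online federated learning," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

[4] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," *NeurIPS*, 2022.

[5] J. Li, Z. Wu, Z. Xu, and I. King, "On the necessity of collaboration for online model selection with decentralized data," arXiv:2404.09494, 2024.

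[6] D. van der Hoeven, H. Hadiji, and T. van Erven, "Distributed online learning for joint regret with communication constraints," arXiv:2102.07521, 2021.

[7] D. P. Woodruff and S. Zhou, "Better bounds for the distributed experts problem," arXiv:2603.09168, 2026.

[8] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed learning with sublinear communication," *ICML*, 2019.

[9] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[11] J. Acharya, C. L. Canonne, and H. Tyagi, "Distributed signal detection under communication constraints," *COLT*, 2020.

[12] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," *Annals of Statistics*, 2023.

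[13] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[14] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," *STOC*, 2012.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999.

[16] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, 2004.

[18] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *Journal of Machine Learning Research*, 2020.

[19] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M. F. Balcan, and L. Song, "Scalable kernel methods via doubly stochastic gradients," *NeurIPS*, 2014.

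[20] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," *ICML*, 2020.

[21] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

[22] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, "A framework for adversarially robust streaming algorithms," *PODS*, 2020.

[23] M. M. Prabhakaran and V. M. Prabhakaran, "Rényi information complexity and an information theoretic characterization of the partition bound," *ICALP*, 2016.

[24] S. G. Bobkov, F. Götze, and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, 2001.

[25] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, 1973.
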